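# Competitive Path Computation and Function Placement with Large Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Even, Medina and Patt-Shamir introduced a service model for software-defined networks in which a request of unknown duration may wait on standby, but is never preempted once accepted. Their algorithm has a logarithmic competitive ratio in every time step, provided that all demands are logarithmically small compared with the capacities. We extend their theorem to arbitrary demands.

Our algorithm is randomized, and its guarantees hold in expectation against an oblivious adversary. In every step it meets their bound for the small requests. It also collects an $\Omega(1/(w\log^2M+\log b_{\max}))$ fraction of the best integral allocation of the large requests. Here $M$ bounds the number of large requests active at once, $b_{\max}$ bounds the benefits, and $w$ counts the generations of large requests that overlap in time. The parameter $w$ is constant if large requests leave in order of arrival or have durations within a constant factor of each other. The algorithm calls an exact offline solver, and an $\alpha$-approximate solver costs a factor of $\alpha$. We prove that the bound for large requests is optimal up to a constant factor whenever $w\le\sqrt M$ and $b_{\max}\le 2^M$.

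## 1 Introduction

The controller of a software-defined network (SDN) decides which flows to serve, how to route them, and where to process them. Competitive algorithms for this task usually assume that no single flow matters much to any link or server. One bulk transfer, or one function that occupies a whole server, violates the assumption. If each request must be accepted or rejected on arrival, little can be done about this: large demands force a polynomial competitive ratio, even with randomization and preemption [3].

Even, Medina and Patt-Shamir [8] proposed the Acc/Stdby model, in which a request that is not accepted may be accepted later. Their main theorem is as follows. Let $k$ bound the number of stages of a request, and let $\Phi$ be the logarithmic parameter defined in Section 2. If every demand is at most a $1/(3k\Phi)$ fraction of the smallest capacity, then a deterministic algorithm earns a $1/(3\Phi)$ fraction of the fractional optimum in each step. Call a request *small* if it meets this condition and *large* otherwise. In [8], standby is used to cope with unknown durations. We show that it also helps with large requests.

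**Our Contributions.** We give a randomized algorithm for inputs with arbitrary demands (Theorem 3). For every fixed input and every step $t$, its expected benefit is at least
$$
\frac{\text{fractional optimum of the active small requests}}{3\Phi}
+\frac{\text{integral optimum of the active large requests}}{O\big(\alpha\,(w\log^2M+\log b_{\max})\big)} .
$$
The first term is the guarantee of [8], and the second is new. Here $M$ bounds the number of simultaneously active large requests, and $w$ is their *width* (Section 1.2). The factor $\alpha$ is the approximation ratio of the offline solver that the algorithm calls. Exhaustive search gives $\alpha=1$. The number and the durations of small requests are unrestricted.

Suppose that $\alpha=1$ and that $M$ and the other parameters are polynomial in the network size $n$. Then the competitive ratio with arbitrary demands is (Corollary 5):

- $O(\log n)$ if large requests never depart;
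- $O(\log^2n)$ if they depart in order of arrival, or if their unknown durations are within a constant factor of each other;
- $O(\log^3n)$ if each of them announces its duration up to a constant factor.

With immediate decisions, even the first case has ratio $n^{\Omega(1)}$ [3].

We also prove a lower bound for all randomized algorithms (Theorem 6). For $w\le\sqrt M$ and $b_{\max}\le2^M$, it shows that the optimal per-step ratio for large requests is
$$\Theta(w\log^2M+\log b_{\max}).$$

### 1.1 Previous Work

*Online Routing with Small Demands.* Admission control by exponential prices is due to Awerbuch, Azar and Plotkin [1]. Buchbinder and Naor [6] developed its primal-dual analysis, and Even, Medina, Schaffrath and Schmid [9] extended it to virtual network embeddings. Tröbst and Udwani [10] found the optimal leading constant for fractional hypergraph matching. For small requests we use the algorithm and the simulation argument of [8], with retuned constants. We claim no novelty for that part.

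*Large Demands and Late Acceptance.* Bartal, Fiat and Leonardi [3] proved the polynomial lower bound mentioned above. Boyar, Favrholdt, Kotrbčík and Larsen [5] studied late acceptance for deterministic algorithms without departures. They showed that the ratio for independent set remains linear. Following one of several candidate solutions at random is the classify-and-select idea, as in [2].

*Solutions that Survive Deletions.* The quota doubling in Section 3.2 adapts the congestion balancing of Bernstein, Probst Gutenberg and Saranurak [4]. Chen, Sidford and Tu [7] showed that polylogarithmically many recomputations maintain a near-optimal point of a downward-closed convex set under deletions. They also showed that lazy schemes need $\Omega(\log^2n)$ recomputations. Those algorithms discard the old solution when they recompute, which our model forbids. We must instead account for every old solution that still has an active member, and we must handle arrivals too.

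### 1.2 Advocacy of the Width Parameter

Group the large requests as they arrive, and start a new group whenever a member of the current group departs. We call the groups *generations*. The width is the largest number of generations that have active members at the same time. It depends only on the order of events. A large width means that some request outlives many successive requests that arrived after it.

Such long-lived requests are the obstacle. A set of requests may be valuable when accepted and then shrink to one member that blocks everything else. Theorem 6 shows that the loss is linear in the width, so no polylogarithmic ratio is possible if both demands and departures are unrestricted.

The other features of our guarantee are also forced.

- **Randomization.** Take a line of $M-1$ unit-capacity links, with unit demands and benefits. A deterministic algorithm must accept a request for the whole line at once. It then misses $M-1$ single-link requests.
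- **An integral benchmark.** Take $M$ unit requests, every two of which share their own unit-capacity link. Only one can be served, but the fractional optimum is $M/2$.
- **An offline solver.** An efficient online algorithm, fed a static instance, is an efficient offline approximation algorithm with the same ratio.

## 2 Request Model and Service Model

We use the model of [8]. Logarithms are to base 2.

### 2.1 The Physical Network

The network is a graph $N=(V,E)$ with $n$ nodes, possibly with parallel edges. Nodes and edges are called *components*. Each component $z$ has a positive integer capacity $c_z$.

### 2.2 Requests and Realizations

A request is a tuple $r_j=(G_j,d_j,b_j,U_j)$.

- $G_j$ is a directed graph, the *pr-graph*. Its source-sink paths describe the permitted sequences of routing and processing stages, and have at most $k$ edges.
- $d_j$ gives the integer demand of each stage.
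- $b_j\in\{1,\dots,b_{\max}\}$ is the benefit per unit of time served.
- $U_j$ lists the components on which each stage may run.

A *realization* $p$ selects a source-sink path of $G_j$. It maps the vertices of this path to permitted nodes, and its edges to simple paths of permitted links that connect these nodes. Let $a_p(z)$ be the total demand that $p$ places on $z$. It is an integer, and $a_p(z)\le k\max d_j$.

Given prices $x_z\ge0$, the *cost* of $p$ is $\sum_z a_p(z)x_z$. A cheapest realization is found by a shortest-path computation in the product network of [8, Section 3]. We take pr-graphs to be acyclic, which matters only for this computation.

Let $P\ge1$ be a known bound such that $\sum_z a_p(z)\le Pb_j$ for every realization $p$ of every request $r_j$. Define
$$\Phi=\log(3Pb_{\max}+1)\ge2 .$$
If no demand of a request exceeds its benefit, as with unit demands, then $P$ can be the maximum length $p_{\max}$ of a realization. This gives the $\Phi$ of [8]. (Some normalization of this kind is needed in [8] as well, since even on one link the optimal ratio grows with the range of benefit per unit of demand.)

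A request is *small* if $\max d_j\le\min_z c_z/(3k\Phi)$, and *large* otherwise.

We identify requests with their indices and write $b(R)=\sum_{j\in R}b_j$. A set of requests is *feasible* if its members have realizations that jointly respect the capacities. Subsets of feasible sets are feasible. Let $\mathrm{opt}(R)$ be the largest benefit of a feasible subset of $R$. Let $\mathrm{opt}_f(R)\ge\mathrm{opt}(R)$ be the optimum when requests may be served partially and split among realizations.

### 2.3 The Acc/Stdby Service Model

**Input.** The input is a sequence of arrivals and departures with nondecreasing time stamps. It is fixed before the algorithm makes its random choices. Step $t$ consists of the $t$-th event and the response to it. A request is *active* from its arrival to its departure, and departures are not announced in advance.

**Output.** After any event, the algorithm may accept any number of active requests and fix their realizations, subject to the capacities. An accepted request keeps its realization until it departs. All other active requests are on standby.

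**Performance Measure.** Let $\mathit{benefit}_t$ be the total benefit of the requests being served after step $t$. An algorithm has *per-step ratio* $\rho$ if, for every input and every $t$, $\rho\cdot\mathbb E[\mathit{benefit}_t]$ is at least $\mathrm{opt}$ of the active requests. Summing over time gives the same ratio for the total benefit, even against an optimum that preempts and reroutes.

**Generations.** Exactly one generation is *open* at any time, and each arriving large request joins it. When a member of the open generation departs, that generation becomes *closed* and a new, empty one opens. The *width* of the input is the maximum, over all steps, of the number of generations with an active member.

Throughout, $w\ge1$ bounds the width, $M\ge2$ bounds the number of simultaneously active large requests, and $h=\lceil\log M\rceil$.

## 3 Computation of Plans for Large Requests

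This section describes a deterministic procedure that maintains weighted candidate allocations. The procedure accepts no requests itself.

### 3.1 Plans and the Oracle

We assume a deterministic oracle $\mathrm{Pack}$. Given a set $R$ of at most $M$ requests, it returns a feasible set $S\subseteq R$, with realizations, such that $b(S)\ge\mathrm{opt}(R)/\alpha$. We may assume $1\le\alpha\le M$, because calling the oracle on singletons finds the best single request.

A *plan* $\pi$ is a feasible set of large requests, with realizations, together with a *mass* $\varepsilon_\pi>0$. All its members are active when it is created. It is *live* as long as at least one member is active. The *coverage* of a collection of plans is
$$\sum_\pi\varepsilon_\pi\cdot b(\text{active members of }\pi).$$
We want coverage comparable to the optimum, while the live plans have small total mass.

### 3.2 Closed Generations

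Fix a closed generation and let $X$ be its current set of active members. The set $X$ only shrinks.

The procedure works in *levels*, each with a target $\theta$. The first target is $b(X)$ at the time of closing. (If $X$ is then empty, there is nothing to do.) At the start of a level, each $j\in X$ receives a counter $u_j=0$ and a *quota* $q_j=\theta/M$. The counter records how much $j$ contributes to the coverage of the plans of this level.

The following procedure runs when the generation closes, and again after each later departure from it.

```
Refill(X):
  while Pack(X) ≠ ∅ and Σ_{j∈X} u_j < θ:
      R ← { j ∈ X : b_j ≥ θ/M and u_j < q_j }
      S ← Pack(R)
      if b(S) ≥ θ:                                  (a success)
          ε ← min over j ∈ S of (q_j − u_j)/b_j
          create the plan S with mass ε
          u_j ← u_j + ε·b_j for all j ∈ S
      else:                                         (a failure)
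          double q_j for every j ∈ X with u_j = q_j
          if this is failure number 2h of the level:
              start a new level with target θ/2
```

Note that $u_j\le q_j$ always holds.

**Lemma 1.** *Refill performs $O(Mh\log(Mb_{\max}))$ iterations in total for a generation. After each call, the plans it has created for the generation have coverage at least $\mathrm{opt}(X)/(6\alpha)$. At all times, the live ones among them have total mass at most $2h(2h+3)$.*

*Proof.* We first prove the invariant
$$\mathrm{opt}(X)\le6\alpha\theta.\tag{1}$$
It holds initially, and departures preserve it. Consider the end of a level with target $\theta$. Let $R_1,\dots,R_{2h}$ be the sets $R$ at its failures. Let $O$ be an optimal feasible subset of the current $X$, and let $O'=\{j\in O:b_j\ge\theta/M\}$. Then $b(O\setminus O')\le\theta$.

A request $j\in O'$ belonged to $X$ throughout the level. If $j\notin R_i$, then $q_j=u_j$ at that failure. The loop condition then gives $q_j<\theta$, and $q_j$ is doubled. Since $q_j$ starts at $\theta/M$, this happens at most $h$ times. So $j$ belongs to at least $h$ of the sets $R_i$.

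Each set $O'\cap R_i$ is feasible, and the oracle returned benefit less than $\theta$ on $R_i$. Hence
$$h\cdot b(O')\le\sum_{i=1}^{2h}b(O'\cap R_i)\le2h\alpha\theta .$$
Thus $\mathrm{opt}(X)\le(2\alpha+1)\theta\le6\alpha\cdot\theta/2$, which is (1) for the next level.

*Iterations.* Each success makes $u_j=q_j$ for a further request. So a level has at most $2h(M+1)$ iterations. An iteration requires $\mathrm{opt}(X)\ge1$, and hence $\theta\ge1/(6\alpha)$ by (1). The first target is at most $Mb_{\max}$, so there are $O(\log(Mb_{\max}))$ levels.

*Coverage.* When the loop stops, either $\mathrm{opt}(X)=0$ or $\sum_{j\in X}u_j\ge\theta$. This sum is the coverage of the plans of the current level, so the claim follows from (1).

*Mass of one level.* Sum the quotas over all requests that were in $X$ when the level began, keeping the last values for those that departed. This sum starts at no more than $\theta$. A failure raises it by at most $\sum_{j\in X}u_j<\theta$. Every success of the level is preceded by at most $2h-1$ of its failures, so the sum is at most $2h\theta$ whenever a plan is created.

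The corresponding sum of counters is therefore at most $2h\theta$. A plan of mass $\varepsilon$ raises that sum by $\varepsilon b(S)\ge\varepsilon\theta$. So the plans of one level have total mass at most $2h$.

*Number of levels with live plans.* Let $\theta$ be the current target, and suppose that a plan created under target $\theta'$ is live. It has a member $j\in X$ with $b_j\ge\theta'/M$, and $\{j\}$ is feasible. By (1),
$$\theta'\le Mb_j\le M\cdot\mathrm{opt}(X)\le6M^2\theta<2^{2h+3}\theta .$$
So at most $2h+3$ levels have live plans. ∎

### 3.3 The Open Generation

Plans created for the open generation are called *snapshots*, and each has mass 1. A snapshot may remain live after its generation closes. Let $W$ be the coverage of all live snapshots, including those of closed generations. The following procedure runs after every event.

```
Snapshot():
  S ← Pack(open generation)
  if b(S) > 4W:
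      create the plan { j ∈ S : b_j ≥ b(S)/(2M) } with mass 1
```

**Lemma 2.** *After each call, $W\ge\mathrm{opt}(\text{open generation})/(4\alpha)$. At all times, at most $1+wh+\log b_{\max}$ snapshots are live.*

*Proof.* The members of $S$ omitted from a snapshot have total benefit at most $b(S)/2$. So $W\ge b(S)/4$ after the call, whether or not a snapshot is created. This proves the first claim.

List the currently live snapshots in order of creation. Let $v_1,\dots,v_r$ be the values of $b(S)$ at their creation, so $1\le v_i\le Mb_{\max}$. Consider the moment just before snapshot $i+1$ was created.

- If snapshots $i$ and $i+1$ belong to the same generation, that generation was still open. No member of snapshot $i$ had departed, so $W\ge v_i/2$ and $v_{i+1}>2v_i$.
- Otherwise, snapshot $i$ still had at least one active member. So $W\ge v_i/(2M)$ and $v_{i+1}>2v_i/M$.

Each generation in the list has an active member, and its snapshots are consecutive in the list. The second case therefore occurs at most $w-1$ times. It follows that $Mb_{\max}\ge v_r\ge2^{r-1}M^{-(w-1)}$, which gives the second claim. ∎

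## 4 The Algorithm

The algorithm decides at the outset, at random, whether to serve small or large requests. Small requests are admitted by prices. For large requests, it follows at most one live plan at a time, in such a way that each plan is followed with probability proportional to its mass.

**Terminology.** Let
$$L=4w(h+1)^2+\log b_{\max}.$$
Let $\mathit{load}(z)$ be the fraction of $c_z$ used by the requests currently served. The *price* of $z$ is
$$x_z=\frac{2^{\Phi\cdot\mathit{load}(z)}-1}{2P}.$$

### 4.1 Algorithm Operation

Each live plan $\pi$ holds a set $I_\pi\subseteq[0,\infty)$. It is a finite union of half-open intervals of total length $\varepsilon_\pi$.

```
ALG:
  with probability 2/3 run Small; otherwise run Large

Small:      (large requests stay on standby)
  after each event:
      release the resources of a departed request, if any
      for each small request r_j on standby, in any order:
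          if its cheapest realization p has cost < b_j:
              accept r_j with p, and update the prices

Large:      (small requests stay on standby)
  draw ξ uniformly from [0, L), once
  after each event:
      release I_π for every plan π that is no longer live
      if a large request departed, call Refill on its generation
      call Snapshot
  whenever a plan π is created:
      I_π ← the leftmost unheld part of [0, ∞) of length ε_π
      if ξ ∈ I_π: accept all members of π, with its realizations
```

The plans and the sets $I_\pi$ are determined by the input. They do not depend on $\xi$.

### 4.2 Analysis

Let $A_t^{\mathrm s}$ and $A_t^{\ell}$ be the sets of small and large requests that are active at step $t$.

**Theorem 3.** *Consider any input, with arbitrary demands, of width at most $w$ and with at most $M$ simultaneously active large requests. ALG respects all capacities and never preempts or reroutes. In each step $t$,*
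$$\mathbb E[\mathit{benefit}_t(\mathrm{ALG})]\ \ge\ \frac{\mathrm{opt}_f(A_t^{\mathrm s})}{3\Phi}+\frac{\mathrm{opt}(A_t^{\ell})}{18\alpha L}.$$
*In particular, its per-step ratio is $O(\Phi+\alpha(w\log^2M+\log b_{\max}))$. It makes polynomially many oracle calls. If $w$ is not known, a variant achieves the displayed bound with $L$ replaced by $(L+e)\ln^2(L+e)$.*

We analyze Small in Section 4.2.1 and prove the theorem in Section 4.2.2.

#### 4.2.1 Small Requests

The next lemma is the theorem of [8] with constant 2 in place of 3. The saving pays for the initial coin toss.

**Lemma 4.** *Small respects the capacities, and $\mathit{benefit}_t(\mathrm{Small})\ge\mathrm{opt}_f(A_t^{\mathrm s})/(2\Phi)$ in each step $t$.*

*Proof.* Suppose that $\mathit{load}(z)>1-1/(3\Phi)$. Then
$$2^{\Phi\cdot\mathit{load}(z)}>2^{-1/3}(1+3Pb_{\max})\ge\tfrac34(1+3Pb_{\max})\ge1+2Pb_{\max}.$$
So $x_z>b_{\max}$, and no realization with $a_p(z)\ge1$ is accepted. A small request adds at most $1/(3\Phi)$ to any load, so the capacities are respected.

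Let $\Psi=\sum_zc_zx_z$ after step $t$. Prices only rise during a scan. Hence every realization of a small request $r_j$ left on standby costs at least $b_j$. A fractional allocation has total cost at most $\Psi$, so it earns at most $\Psi$ from these requests. Therefore
$$\mathrm{opt}_f(A_t^{\mathrm s})\le\mathit{benefit}_t+\Psi .$$

To bound $\Psi$, insert the currently served requests into an empty network in order of acceptance. Those inserted before $r_j$ were all being served when $r_j$ was accepted. So the realization $p$ of $r_j$ costs less than $b_j$ just before its insertion as well. Since $2^y-1\le y$ on $[0,1]$, the insertion raises $\sum_zc_zx_z$ by
$$\sum_zc_z\Big(x_z+\frac1{2P}\Big)\big(2^{\Phi a_p(z)/c_z}-1\big)\le\Phi\sum_za_p(z)\Big(x_z+\frac1{2P}\Big)\le\frac32\Phi b_j .$$
Thus $\mathrm{opt}_f(A_t^{\mathrm s})\le(1+\frac32\Phi)\,\mathit{benefit}_t\le2\Phi\cdot\mathit{benefit}_t$, using $\Phi\ge2$. ∎

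#### 4.2.2 Proof of Theorem 3

Consider Large. A generation with a live plan has an active member. By Lemmas 1 and 2, the total mass of the live plans is therefore always at most
$$w\cdot2h(2h+3)+1+wh+\log b_{\max}\le L .$$
By the leftmost rule, the sets $I_\pi$ of the live plans are disjoint subsets of $[0,L)$.

Suppose that a new plan receives the point $\xi$. Then no plan that held $\xi$ earlier is still live, so all previously accepted requests have departed. The network is empty, and the members of the new plan are all on standby. Accepting them is legal.

After step $t$, the served requests are exactly the active members of the live plan that holds $\xi$, if there is one. A live plan $\pi$ holds $\xi$ with probability $\varepsilon_\pi/L$. So the expected benefit is the total coverage divided by $L$. The generations partition $A_t^\ell$, and $\mathrm{opt}$ is subadditive. Lemmas 1 and 2 give
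$$\mathbb E[\mathit{benefit}_t(\mathrm{Large})]\ge\frac1L\left(\frac{\mathrm{opt}(\text{open generation})}{4\alpha}+\sum_{X\text{ closed}}\frac{\mathrm{opt}(X)}{6\alpha}\right)\ge\frac{\mathrm{opt}(A_t^\ell)}{6\alpha L}.$$
Weighting Lemma 4 by $2/3$ and this bound by $1/3$ proves the displayed inequality. The ratio follows by subadditivity. The number of oracle calls is bounded by Lemma 1, apart from a constant number per event.

The bound $w$ is used only in drawing $\xi$. If it is unknown, draw $\xi$ from the density $f(y)=1/((y+e)\ln^2(y+e))$ on $[0,\infty)$. This density is decreasing and $I_\pi\subseteq[0,L)$. So $\pi$ holds $\xi$ with probability at least $\varepsilon_\pi f(L)$, and the same calculation applies. ∎

#### 4.2.3 Special Departure Patterns

**Corollary 5.** *With arbitrary demands and at most $M$ simultaneously active large requests, the following per-step ratios are achievable. Each assumption concerns only the large requests and is known to the algorithm.*

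1. *If they never depart: $O(\Phi+\alpha\log(Mb_{\max}))$.*
2. *If they depart in order of arrival: $O(\Phi+\alpha(\log^2M+\log b_{\max}))$.*
3. *If their durations lie in $[\tau,\mu\tau]$ for some $\tau>0$: $O(\Phi+\alpha(\mu\log^2M+\log b_{\max}))$.*
4. *If each announces a number $\tau_j\in[1,T]$ and has duration in $[\tau_j,\mu\tau_j]$: $O(\Phi+\alpha(\mu\log^2M+\log b_{\max})\log(2T))$.*

*Proof.* (1) There is one generation, and only snapshots are created. By Lemma 2 we may use $L=1+h+\log b_{\max}$.

(2) When a generation closes, all members of older generations have already left. So the width is at most 2.

(3) At least $\tau$ time passes between the first arrival of a generation and its closing. These periods do not overlap for different generations. Suppose that $r\ge2$ generations have active members. The periods of the $r-2$ middle ones lie within the lifetime of an active member of the oldest. Hence $r\le\mu+2$.

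(4) Classify the large requests by $\lfloor\log\tau_j\rfloor$, and run Large on one uniformly random class. Durations within a class differ by a factor of at most $2\mu$. Apply the width bound of (3) and the subadditivity of $\mathrm{opt}$. ∎

## 5 Lower Bound

Both terms of $L$ are necessary, regardless of running time.

**Theorem 6.** *Consider inputs of width at most $w$, with at most $M$ simultaneously active requests, all of them large, with unit demands and $k=1$. Let $\rho$ be the per-step ratio of a randomized algorithm on such inputs.*

*(a) Let $B$ and $w$ be positive integers with $M\ge32Bw$. There is a network with at most $2M^{2B+2}$ nodes and all capacities equal to $B$ on which, even with unit benefits,*
$$\rho\ge\frac w6\left\lfloor\frac15\log\frac M{Bw}\right\rfloor^2 .$$

*(b) On a single link of capacity 1, even without departures, $\rho\ge\frac12\min\{M,\,1+\lfloor\log b_{\max}\rfloor\}$.*

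In part (a), requests come in teams, and at most $B$ teams can be served at once. Each team eventually leaves one random member behind. An algorithm that serves much of a team is likely to be stuck with that member.

*Proof of (a).* Let $g=\lfloor\frac15\log(M/(Bw))\rfloor\ge1$ and $s=wg$.

*The requests.* There are $w$ *waves*. For each $i=1,\dots,g$, a wave contains $B4^g$ *teams* of class $i$, each consisting of $s2^i$ requests of benefit 1. A wave has at most $2Bwg8^g$ requests, and there are $Bwg4^g$ teams in all. These two numbers add up to at most
$$3Bwg8^g\le Bw32^g\le M.\tag{2}$$
In particular, the total number of requests is at most $wM\le M^2$.

*The network.* For each set $Y$ of $B+1$ requests from distinct teams, create a link $e_Y$ with two new endpoints. For each request $j$, join the links $e_Y$ with $j\in Y$ into a simple path, using new links private to $j$. The request connects the two ends of this path, and $U_j$ permits only the links of the path. All capacities are $B$. There are at most $2M^{2B+2}$ nodes.

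A set of requests is feasible if and only if it meets at most $B$ teams. Every path has at least $2^B$ links, so $P\ge2^B$ and $\Phi>B$. All the requests are therefore large.

*The random input.* The waves are presented one after another. First, all requests of the wave arrive. Then come stages $i=g,g-1,\dots,1$, each consisting of $g$ rounds.

To *dissolve* a team is to select a uniformly random member as its *survivor* and let the other members depart. Survivors stay until the end. A team that has arrived and has not been dissolved is *intact*.

In a round of stage $i$, each intact team of class $i'\le i$ is dissolved independently with probability $2^{i'-i-1}$. The one exception is the last round of the stage, in which all intact teams of class $i$ are dissolved.

Each wave is one generation, so the width is at most $w$. The active requests are members of the current wave and survivors of earlier waves. By (2), there are at most $M$ of them.

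There are $wg^2$ rounds. For a round $c$ of stage $i$, put $\sigma_c=s2^i$. Let $\mathit{benefit}_c$ and $\mathrm{opt}_c$ denote the algorithm's benefit and the optimum at the last step before round $c$. Expectations below are over both the input and the algorithm.

*The optimum.* Consider a round $c$ of stage $i$, and a class-$i$ team of the current wave. Its dissolution probabilities in the earlier rounds are each at most $1/2$, and they sum to at most $g(\frac12+\frac14+\cdots)=g$. Since $1-y\ge4^{-y}$ on $[0,\frac12]$, the team is still intact with probability at least $4^{-g}$.

Split the class into $B$ blocks of $4^g$ teams. Each block contains an intact team with probability at least $1-1/e>1/2$. Taking one intact team from each such block gives a feasible set. Hence $\mathbb E[\mathrm{opt}_c]\ge B\sigma_c/2$, and
$$\sum_c\frac{\mathbb E[\mathrm{opt}_c]}{\sigma_c}\ge\frac{Bwg^2}2.\tag{3}$$

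*The algorithm.* Let $m_c$ be the number of members of intact teams that are being served just before round $c$. Condition on everything before this round. A member of an intact team of class $i'$ becomes a survivor in the round with probability at least
$$\frac{2^{i'-i-1}}{s2^{i'}}=\frac1{2\sigma_c}.$$
Served requests that become survivors remain served to the end, and they belong to distinct teams. So there are at most $B$ of them over the whole input. Taking expectations gives $\sum_c\mathbb E[m_c]/(2\sigma_c)\le B$.

At most $B$ survivors are served at any time, so $\mathit{benefit}_c\le m_c+B$. Also, $\sum_c1/\sigma_c\le wg/s=1$. Therefore
$$\sum_c\frac{\mathbb E[\mathit{benefit}_c]}{\sigma_c}\le3B.\tag{4}$$

The per-step guarantee holds for each fixed input, so $\mathbb E[\mathrm{opt}_c]\le\rho\,\mathbb E[\mathit{benefit}_c]$ for every $c$. Comparing (3) and (4) gives $\rho\ge wg^2/6$. ∎

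*Proof of (b).* This is the standard argument with geometric benefits. Let $r=\min\{M,1+\lfloor\log b_{\max}\rfloor\}$. Present requests with benefits $2^0,\dots,2^{r-1}$ in this order, and let $y_i$ be the probability that the one with benefit $2^i$ is ever accepted. Then $\sum_iy_i\le1$. The guarantee after the arrival of that request gives $1/\rho\le\sum_{i'\le i}2^{i'-i}y_{i'}$. Summing over $i$ gives $r/\rho\le2$. ∎

Take $B=1$. For $w\le\sqrt M$ and $b_{\max}\le2^M$, Theorem 6 and Theorem 3 with $\alpha=1$ show that the optimal per-step ratio for large requests is $\Theta(w\log^2M+\log b_{\max})$.

Taking $w=\lfloor M/(32B)\rfloor$ in part (a) instead gives $\rho=\Omega(n^{1/(2B+2)}/B)$. So when departures are unrestricted, limiting demands to a constant fraction of the capacity still leaves a polynomial ratio.
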